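# The epsilon-net estimator and Pinsker's constant: a critical smoothness for sieves bounded in Sobolev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epsilon-net estimator minimizes the unpenalized empirical risk over a finite set chosen before the data are seen. It is known to attain optimal rates of convergence. We ask whether the net can be chosen so that it also attains the optimal constant. In the Gaussian sequence model over a Sobolev ellipsoid $\Psi$ of smoothness $\beta$, and for nets contained in a fixed multiple of $\Psi$, this is possible if and only if $\beta\le\beta_*=0.7521\ldots$, the real root of $\beta^3+\beta^2+4\beta=4$. Above $\beta_*$, no choice among a bounded number of such nets attains Pinsker's constant, whether it is made by cross-validation or by an oracle. Up to and including $\beta_*$, a single net of $6\Psi$ attains it. For $\beta\le1/2$, a net of $\Psi$ itself suffices.

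**Keywords:** cross-validation, discrete sieve, epsilon-net, minimax risk, Pinsker's constant.

## 1 Introduction.

### 1.1 The question.

Van der Laan and Dudoit (2003) estimate a parameter by minimizing the empirical risk over an $\varepsilon$-net, and they select among $K(n)$ nets by cross-validation. A single net of the right resolution already gives the minimax rate over the usual smoothness classes. Under their conditions, cross-validation then does asymptotically as well as the best net on the list.

This leaves open how good the best net is. Can a net be designed whose estimator has maximal risk $1+o(1)$ times the minimax risk? If one net cannot do this, can a few? We study the question for Sobolev ellipsoids in Gaussian noise, where Pinsker (1980) determined the minimax constant.

### 1.2 Summary of results.

We allow nets of any cardinality and shape, provided that their Sobolev norms stay bounded as $n$ grows. The answer changes at the solution $\beta_*=0.7521\ldots$ of
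$$\beta^2(1+\beta)=4(1-\beta).\tag{1}$$

- For $\beta>\beta_*$, every list of at most $K$ such nets loses a fixed factor greater than one, even if the best net is picked with knowledge of the truth (Theorem 1).
- For $\beta\le1/2$, nets of the ellipsoid come arbitrarily close to the minimax risk at every sample size (Theorem 2).
- For $1/2<\beta\le\beta_*$, one net of the ellipsoid with six times the radius is asymptotically minimax over the original ellipsoid (Theorem 3). We do not know whether the factor six can be reduced to one.

Informally, efficient estimators shrink, and so act like penalized least squares. A net has no penalty, but it can favor a candidate by including many small high-frequency perturbations of it, one of which will fit the noise. For $\beta\le1/2$ this costs almost nothing. For $\beta>1/2$ it cannot be afforded at the least favorable signals, and a geometric obstruction appears near them. Equation (1) says when the obstruction exceeds the room left by the minimax bound.

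### 1.3 Relation to earlier work.

Rates for minimum contrast estimators on nets and sieves are given by Birgé and Massart (1993, 1998) and van der Laan, Dudoit and van der Vaart (2006). Least squares over convex sets, including ellipsoids, is analyzed by Chatterjee (2014), Wei, Fang and Wainwright (2020), and Prasadan and Neykov (2024). These works compare with the minimax risk up to constant factors.

The closest exact result is that of Zhu and Lafferty (2018). They find the minimax constant over Sobolev ellipsoids for estimators with a prescribed number of values, and recover Pinsker's constant when that number is large enough. Their estimators may use any map from the data to the codebook. Here the map must be empirical risk minimization, and Theorem 1 shows that no number of points then removes the loss. We know of no earlier lower bound of this kind, nor of an earlier appearance of (1).

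We borrow Pinsker's Gaussian priors and the blockwise shrinkage of Efromovich and Pinsker (1984) and Cai, Low and Zhao (2009). We also use the representation of a Gaussian posterior mean as a penalized least squares estimator (Gribonval, 2011). That rough perturbations can attract an empirical risk minimizer is the mechanism behind the negative example of Birgé and Massart (1993). We use it constructively.

Section 2 defines the problem, Sections 3–5 prove the three theorems, and Section 6 discusses their implications.

## 2 The epsilon-net estimator in the Gaussian sequence model.

### 2.1 Data, loss function and estimator.

We observe $n$ independent copies of $O=(\psi_{0i}+Z_i)_{i\ge1}$, where the $Z_i$ are independent standard normal variables and
$$\psi_0\in\Psi\equiv\Big\{\psi:\sum_i i^{2\beta}\psi_i^2\le M\Big\}.$$
The constants $\beta,M>0$ are known. The loss function $L(O,\psi)=\|\psi\|^2-2\langle O,\psi\rangle$ has risk difference $d(\psi,\psi_0)=\|\psi-\psi_0\|^2$. A discrete sieve is a finite nonrandom set $S$, and its estimator is
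$$\psi_S(P_n)\equiv\operatorname{argmin}_{\psi\in S}\int L(O,\psi)\,dP_n(O).$$
Let $R(n)$ be the minimax risk over $\Psi$ among all estimators. Define
$$a(t)\equiv t^\beta,\qquad \mu\equiv1+\beta,\qquad \rho\equiv\frac{\beta}{1+\beta},\qquad c\equiv\frac{\rho}{2\beta+1}.$$
Unmarked integrals below are over $t\in[0,1]$. Thus $\int a=1/\mu=1-\rho$, $\int a(1-a)=c$, $\int(1-a)^2=2\beta c$ and $\int\log(1/a)=\beta$.

Define $N$ by $cN^{2\beta+1}=nM$. Pinsker's theorem states that
$$R(n)=(1+o(1))\,\rho N/n.$$
In Sections 3 and 5 we multiply the sample mean, the parameter and the sieve points by $\sqrt n$, and call them $Y$, $\theta$ and $s$. Then $Y_i\sim N(\theta_i,1)$, and $\Psi$ becomes $\{\sum_ia(i/N)^2\theta_i^2\le cN\}$. We write $\langle x,x'\rangle_N=N^{-1}\sum_ix_ix_i'$. The minimax risk in the corresponding squared norm tends to $\rho$.

### 2.2 Signal profiles.

A profile is a bounded piecewise continuous function $u\ge1$ on $[0,1]$. It describes signals with $\theta_i^2$ near $u(i/N)^2-1$ on average. Define
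$$g(u)\equiv u-\frac1u,\quad Q(u)\equiv\int a^2(u^2-1),\quad D(u)\equiv\rho-\int(1-u^{-2}),\quad D_0(u)\equiv\int\Big(au-\frac1u\Big)^2 .$$
Here $Q(u)$ is the normalized squared Sobolev norm, and $D(u)$ is the gap between Pinsker's bound and the Bayes risk of the Gaussian prior with this profile. Expanding the square gives
$$D(u)=\int(u^{-2}-a)=D_0(u)+c-Q(u).\tag{2}$$

## 3 Lower bound for the cross-validated epsilon-net estimator.

Our first theorem bounds the oracle choice among $K$ sieves, and therefore every selector.

**Theorem 1.**

**Assumptions.**

A1. $\beta>\beta_*$.

A2. For fixed $C,K<\infty$ and each $n$, the sets $S_1,\ldots,S_K$ are discrete sieves contained in $C\Psi$. They may depend on $n$.

**Asymptotic Result.** There is a $\delta=\delta(\beta,C,K)>0$ such that
$$\liminf_{n\to\infty}\ \frac{\sup_{\psi_0\in\Psi}E\min_{k\le K}d(\psi_{S_k}(P_n),\psi_0)}{R(n)}\ \ge\ 1+\delta .$$

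**Proof.** *Step 1: a direction.* Consider continuous $f$ with compact support in $(0,1)$ and $\int af=0$. For these, $\int f=\int af\,(1/a-\mu)$. By duality in $L^2(a\,dt)$,
$$\sup_f\frac{(\int f)^2}{\int af^2}=\int a\Big(\frac1a-\mu\Big)^2=\begin{cases}\beta^2/(1-\beta),&\beta<1,\\ \infty,&\beta\ge1.\end{cases}$$
By A1 this exceeds $4/\mu$. We can therefore fix $f$ and $\eta>0$ such that, with $A=2(\int af^2)^{1/2}$,
$$\int f>(1+\eta)A/\sqrt\mu.\tag{3}$$
Constants in $O(\cdot)$ below depend only on $\beta$, $C$, $f$ and $\eta$.

Choose an integer $m$ with $m\eta/(1+\eta)>K+1$. Let $h_1$ be small and $h_{l+1}=h_l^6$. For $l\le m$ put
$$u_l=\min\big\{\sqrt{(1+2h_lf)/a},\ U\big\}.$$
Without the truncation at $U$, we would have $Q(u_l)=c$ and $D(u_l)=A^2h_l^2+O(h_l^3)$. Given $h_1$, take $U$ so large that truncation occurs only to the left of the support of $f$. By increasing $U$ and taking $\delta$ small, we obtain
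$$Q(u_l)<c,\qquad D(u_l)+\delta\le(1+\eta)A^2h_l^2,\qquad\|1/u_l-\sqrt a\|_2=O(h_l).\tag{4}$$
For $l<l'$, a Taylor expansion on the support of $f$ gives
$$\|g(u_l)-g(u_{l'})\|_2=O(h_l),\qquad\int\sqrt a\,\{g(u_l)-g(u_{l'})\}=h_l\int f+O(h_l^2).\tag{5}$$
Suppose that the ratio in the theorem is at most $1+\delta$ along a subsequence. We work along it.

*Step 2: Gaussian priors.* Extend $u_l$ by $1$ on $(1,\infty)$, and identify functions with their values at $i/N$. Give the $\theta_i$ independent $N(0,u_l(i/N)^2-1)$ priors. Marginally, the data are distributed as $Y^l=u_l\xi$, where we use the same standard normal sequence $\xi$ for all $l$. The posterior is Gaussian with mean $g(u_l)\xi$ and variances $1-u_l^{-2}$.

Let $s_k^l$ be the estimator on the $k$th sieve at $Y^l$, and put $e_k^l=s_k^l-g(u_l)\xi$. Since $Q(u_l)<c$, the prior leaves the ellipsoid with exponentially small probability. The losses have polynomially bounded second moments, so $E\min_k\|s_k^l-\theta\|_N^2\le\rho+\delta+o(1)$. Moreover,
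$$2|\langle e_k^l,\theta-g(u_l)\xi\rangle_N|\le N^{-1/2}(\|e^l_k\|_N^2+G_k^2),$$
where each $G_k$ is, given the data, centered normal with variance at most one. Hence
$$E\min_k\|e_k^l\|_N^2\le D(u_l)+\delta+o(1).$$

Call $l$ good if $\min_k\|e_k^l\|_N\le(1+\eta)Ah_l$. By (4) and Markov's inequality, each $l$ is good with probability at least $\eta/(1+\eta)-o(1)$. The expected number of good indices eventually exceeds $K+1$, so more than $K$ are good with probability at least $1/m$. On that event there are $l<l'$ and a single $k$ with
$$\|e_k^l\|_N\le(1+\eta)Ah_l,\qquad\|e_k^{l'}\|_N\le(1+\eta)Ah_{l'}.\tag{6}$$
It suffices to show that (6) has probability tending to zero for each fixed $(k,l,l')$. Write $s=s_k^l$ and $s'=s_k^{l'}$. Split inner products into the head $i\le N$ and the tail $i>N$.

*Step 3: the tail.* Let $s^\circ$ minimize $\|x\|_N^2-2\langle Y^l,x\rangle_{N,\rm head}$ over the sieve. Adding the inequalities that define $s$ and $s^\circ$ gives $\langle\xi,s\rangle_{N,\rm tail}\ge\langle\xi,s^\circ\rangle_{N,\rm tail}$. Given the head of $\xi$, the right side is centered normal with variance at most $C^2c/N$. Thus
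$$\langle\xi,s\rangle_{N,\rm tail}\ge-o_P(1).$$
For $s'$, apply the Cauchy–Schwarz inequality separately on $N<i\le TN$ and, with weights $a(i/N)^2$, on $i>TN$. On the event (6), A2 gives
$$\langle\xi,s'\rangle_{N,\rm tail}\le O\big(T^{1/2}h_{l'}+T^{1/2-\beta}\big)+o_P(1).$$
Take $T=h_{l'}^{-1/\beta}$. Since $\beta>3/4$, the bound is $O(h_{l'}^{1/3})+o_P(1)=O(h_l^2)+o_P(1)$. On the tail, $s=e_k^l$ and $s'=e_k^{l'}$. Consequently
$$\langle Y^{l'}-s',s-s'\rangle_{N,\rm tail}\ge-O(h_l^2)-o_P(1).$$

*Step 4: the head.* We have
$$Y^{l'}-s'=\xi/u_{l'}-e_k^{l'},\qquad s-s'=\{g(u_l)-g(u_{l'})\}\xi+e_k^l-e_k^{l'}.$$
By (4)–(6), the law of large numbers and $\|\sqrt a\|_2=\mu^{-1/2}$,
$$\langle Y^{l'}-s',s-s'\rangle_{N,\rm head}\ge h_l\Big\{\int f-\frac{(1+\eta)A}{\sqrt\mu}\Big\}-O(h_l^2)-o_P(1).$$
On the other hand, $s'$ is preferred to $s$ at $Y^{l'}$, which means that
$$2\langle Y^{l'}-s',s-s'\rangle_N\le\|s-s'\|_N^2=O(h_l^2)+o_P(1).$$
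If $h_1$ was chosen small enough, (3) makes the last three bounds incompatible outside an event of vanishing probability. □

## 4 Finite sample result for smoothness at most one half.

In this range a sieve inside $\Psi$ can imitate a minimax Bayes rule.

**Theorem 2.**

**Assumptions.** A1. $0<\beta\le1/2$.

**Finite Sample Result.** For every $n$,
$$\inf_{S\subset\Psi\text{ finite}}\ \sup_{\psi_0\in\Psi}E\,d(\psi_S(P_n),\psi_0)=R(n).$$

**Asymptotic Implication.** There are $\varepsilon_n$-nets of $\Psi$, with $\varepsilon_n^2=(1+o(1))R(n)$, whose estimators are asymptotically minimax.

**Proof.** Fix $n$ and a small $\delta>0$, and let $\bar O$ be the sample mean. Choose $p$ such that $\sum_{i>p}\psi_i^2\le\delta$ on $\Psi$. The section of $\Psi$ by the first $p$ coordinates is compact and convex, with minimax risk at most $R(n)$. It carries a least favorable prior $\pi$, whose posterior mean is minimax (Wald, 1950). Put
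$$\phi(y)=\frac{1-\delta}{n}\log\int_{\mathbb R^p}\exp\{n\langle y,\psi\rangle-n\|\psi\|^2/2\}\,d\pi(\psi).$$
This function is convex, and its Hessian is bounded by some $\Lambda$. Its gradient is $1-\delta$ times the posterior mean and lies in $(1-\delta)\Psi$. With $y=(\bar O_i)_{i\le p}$, the estimator $\nabla\phi(y)$ has maximal risk at most $R(n)+O(\delta)$ over $\Psi$.

Take a ball that contains $y$ with probability at least $1-\delta$ for all $\psi_0$. Choose finitely many tangent planes $\phi_j(y)=\langle y,s_j\rangle+c_j$ of $\phi$ whose maximum is within $\eta$ of $\phi$ on this ball. The Hessian bound implies
$$\|s_j-\nabla\phi(y)\|^2\le2\Lambda\{\phi(y)-\phi_j(y)\}.$$
Let $b_j=c_j+\|s_j\|^2/2+b$, with $b$ so large that all $b_j\ge0$.

For $p<i\le p'$, let $\omega_i$ be proportional to $i^{-2\beta}$, normalized by $n^{-1/2}E|Z_1|\sum\omega_i=1$. Set $\omega_i=0$ elsewhere. Since $\sum i^{-2\beta}=\infty$, we have $\sum i^{2\beta}\omega_i^2\to0$ as $p'\to\infty$. Therefore
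$$S=\{s_j+b_jw:\ w_i=\pm\omega_i\}$$
lies in $\Psi$ for large $p'$. Also $\|\omega\|\to0$, so $\sum\omega_i|\bar O_i|\to1$ in probability, uniformly in $\psi_0$.

For fixed $j$, the maximum of $\langle\bar O,\psi\rangle-\|\psi\|^2/2$ over the signs is
$$\langle y,s_j\rangle-\frac{\|s_j\|^2}2+b_j\sum\omega_i|\bar O_i|-\frac{b_j^2\|\omega\|^2}2=\phi_j(y)+b+o_P(1).$$
For large $p'$, the selected $j$ thus satisfies $\|s_j-\nabla\phi(y)\|^2\le4\Lambda\eta$ with probability at least $1-2\delta$. Since $\Psi$ is bounded, the result follows by letting $p'\to\infty$, $\eta\to0$ and $\delta\to0$, in this order. Finally, a sieve with maximal risk at most $\varepsilon^2$ is necessarily an $\varepsilon$-net of $\Psi$. □

## 5 Asymptotic minimaxity up to the critical smoothness.

We now show that the obstruction of Section 3 is the only one for sieves bounded in Sobolev norm.

**Theorem 3.**

**Assumptions.** A1. $1/2<\beta\le\beta_*$.

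**Asymptotic Result.** There are finite $\varepsilon_n$-nets $S_n\subset6\Psi$ of $6\Psi$, with $\varepsilon_n\asymp n^{-\beta/(2\beta+1)}$, such that
$$\sup_{\psi_0\in\Psi}E\,d(\psi_{S_n}(P_n),\psi_0)=(1+o(1))R(n).$$

The sieve will be invariant under rotations within blocks of coordinates, up to discretization. Sections 5.1–5.3 solve the resulting deterministic problem for the block norms, and Section 5.4 completes the proof.

### 5.1 The constraint on the block norms.

Suppose that on a long block the signal has mean square $u^2-1$, and that the estimate is a nonnegative multiple of $Y$ with root mean square $r$. Its loss per coordinate tends to
$$\ell(u,r)\equiv u^2-1-2rg(u)+r^2=1-u^{-2}+\{r-g(u)\}^2 .$$
From now on $u\ge1$ and $r\ge0$ are step functions, $Q(u)\le c$, and $V=u^2$. Using (2), define
$$\Delta(u,r)\equiv\int\ell(u,r)+c-Q(u)-\rho=\|r-g(u)\|_2^2-D_0(u).$$

For $\kappa=1+k\in[1,1.01]$, define $y\in(0,1]$ by $r=\sqrt\kappa\,(y^{-1/2}-y^{1/2})$. Put
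$$P_\kappa(r)\equiv\kappa\{\log(1/y)+1-y\},\qquad G(\kappa)\equiv\kappa\{\beta+\rho-\log\kappa+k/\mu\},$$
$$\Gamma(r)\equiv\max_{1\le\kappa\le1.01}\Big\{\int P_\kappa(r)-G(\kappa)\Big\}.$$
Differentiation gives
$$\partial_rP_\kappa=2\sqrt{\kappa y},\qquad\partial_r^2P_\kappa=-\frac{2y}{1+y},\qquad\partial_\kappa P_\kappa=\log\frac1y,\qquad G'(\kappa)=\beta-\log\kappa+\frac{2k}\mu.$$
For fixed $r$, $y$ is nondecreasing in $\kappa$. Also $G''>0$. The maximizing $\kappa$ is therefore unique, and $\kappa$ and $y$ will always refer to it. It satisfies
$$\int\log\frac1y\ge G'(\kappa)\ \text{ if }\kappa>1,\qquad\int\log\frac1y\le G'(\kappa)\ \text{ if }\kappa<1.01.\tag{7}$$
By uniqueness, $\Gamma$ is continuously differentiable, with gradient $2\sqrt{\kappa y}$ of norm less than $3$. In addition, $\Gamma(r)+\|r\|_2^2/2$ is convex on $r\ge0$, and $\Gamma\ge-(\beta+\rho)>-1.2$.

For $\lambda\ge1$, call $r$ *$\lambda$-stationary* for $u$ if
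$$u-r\le\lambda\sqrt{\kappa y},\quad\text{with equality where }r>0.$$
Write $\tau=\lambda-1$, $\sigma=\kappa\tau$ and $z=1+\tau y$. Where $r>0$, stationarity gives
$$V=\frac{\kappa z^2}y,\qquad(u-r)u=\lambda\kappa z,\qquad\ell=1-\frac{\lambda\kappa z(2-\lambda\kappa z)}V.\tag{8}$$
Where $r=0$, we have $y=1$, $V\le\lambda^2\kappa$ and $\ell=V-1$. In particular, $r\le g(u)$. If $\tau<1$, then $y$ and $\ell$ are continuous functions of $V$, given by (8) for $V\ge\lambda^2\kappa$.

### 5.2 An integral inequality.

The critical value enters through the next lemma. Define $q_-(j)=1-13j$ for $j\le0.008$, and $q_-(j)=\frac89(1+j)$ for $j>0.008$.

**Lemma 1.** Let $0<j\le0.34$, $q_-(j)\le q\le2.05$, $\gamma=qj^2$ and $\alpha=1+\mu j-\gamma$, so that $\alpha\ge1+0.8j$. Suppose that $f$ is affine on $[1,V_0]$ and that, for constants $B>0$ and $B'$,
$$f(V)\le B\,[1-1/V+j\log V-\gamma]_++B'$$
at $V=1$ and for all $V\ge V_0$. Then
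$$\int f(u^2)\le B\{\rho(1-\gamma)+j\beta\}+B'-B\alpha\{c-Q(u)\}.$$

**Proof.** Let
$$\varphi(b)=\sup_{V\ge1}\{[1-1/V+j\log V-\gamma]_+-b^2(V-1)\}.$$
Then $f(V)\le B\{\varphi(\sqrt\alpha\,a)+\alpha a^2(V-1)\}+B'$ for every $V\ge1$, because the right side is affine in $V$. Since $V-2+1/V\ge\log^2V$ and $\gamma\ge j^2/4$, we have $\varphi(b)=0$ for $b\ge1$. Hence $\int\varphi(\sqrt\alpha\,a)=\alpha^{-1/(2\beta)}\int\varphi(a)$. As $(2\beta+1)c\alpha=\rho(1-\gamma)+j\beta$, it is enough to prove
$$\int\varphi(a)\le2\beta c\,\alpha^{1+1/(2\beta)}.\tag{9}$$

*Reduction to an elementary inequality.* Substituting $\zeta=aV$ gives
$$\varphi(a)\le[(1-a)^2+j\log(1/a)+w(a)-\gamma]_+,\qquad w(a)=\sup_{\zeta>0}\{j\log\zeta-a(\zeta-2+1/\zeta)\}.$$
The function $w$ is decreasing. It is bounded both by $j^2/(4a)$ and by $j\log(j/a)-j+2a$.

Put $t_1=(j/4)^{1/\beta_*}$, so that $t_1\le0.04$ and $t_1/j\le0.111$. For $t>t_1$ use the first bound. For $t\le t_1$ use the second bound at $t^{\beta_*}\le a$. The resulting majorant of $w(a(t))$ is at least $j^2/4$, and its integral is at most
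$$W\equiv1.43\,jt_1+\frac{j^2}4\int_{t_1}^1t^{-\beta}dt,$$
because $\log4+\beta_*-1+1/(2+2\beta_*)<1.43$.

With this majorant in place of $w$, removing the positive part costs at most $[\gamma-(1-a+j/2)^2]_+$. Since $dt\le da/\beta$,
$$\int\varphi(a)\le2\beta c+j\beta+W-\gamma+\frac{j^3h(q)}\beta,\qquad h(q)\equiv\tfrac23q^{3/2}-\tfrac12q+\tfrac1{24}\ge0.$$
Let $x=\alpha-1$. By Taylor's formula, the right side of (9) is at least $2\beta c+\rho x+(x^2/4-x^3/32)/\mu$. We have $x^2\ge\mu^2j^2-2\mu j\gamma$ and $x^3\le\mu^3j^3$. So (9) follows from
$$F\equiv\underbrace{\frac{\mu W}{j^2}-\frac{\mu^2}4}_{F_1}+j\underbrace{\Big\{\frac\mu\beta h(q)+\frac{\mu q}2+\frac{\mu^3}{32}\Big\}}_{F_2}-q\le0.$$

*Verification.* The function $F$ is convex in $q$. It is also convex in $\beta\in[1/2,\beta_*]$, because $F_2$ is and
$$\partial_\beta^2F_1\ge\tfrac12\int_{0.04}^1t^{-1/2}\log(1/t)\,dt-\tfrac12>0.$$
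Only the four corners need to be checked. At $\beta_*$, equation (1) says that $\mu/\{4(1-\beta)\}-\mu^2/4=1$. Using also $1/\beta_*<4/3$, we get
$$F_1=1-\mu\,\frac{t_1}j\Big(\frac1{1-\beta_*}-1.43\Big)\le1-0.7j^{1/3}.$$
Direct substitution, with $q_-(j)\le1.1912$, gives the remaining upper bounds:

| $\beta$ | $F_1$ | $F_2$ | $F_2$ at $q_-(j)$ | $F_2$ at $2.05$ |
|---|---|---|---|---|
| $1/2$ | $0.43$ | $2q^{3/2}-0.75q+0.24$ | $1.97$ | $4.6$ |
| $\beta_*$ | $1-0.7j^{1/3}$ | $1.56q^{3/2}-0.28q+0.27$ | $1.97$ | $4.3$ |

For $\beta=1/2$, both $0.43+1.97j-q_-(j)$ and $0.43+4.6j-2.05$ are negative when $j\le0.34$. For $\beta=\beta_*$, $F$ is bounded by:

- $15j-0.7j^{1/3}$ on $[0,0.008]$, when $q=q_-(j)$;
- $\frac19+1.09j-0.7j^{1/3}$ on $[0.008,0.34]$, when $q=q_-(j)$;
- $-1.05+4.3j-0.7j^{1/3}$ on $[0,0.34]$, when $q=2.05$.

Each of these functions is convex in $j$ and nonpositive at both ends of its interval. □

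### 5.3 The risk at stationary points.

**Lemma 2.** If $r$ is $\lambda$-stationary for $u$ and $\Gamma(r)=0$, then $\Delta(u,r)\le0$.

**Proof.** The equation $\Gamma(r)=0$ reads
$$\int\{\log(1/y)+1-y\}=\beta+\rho-\log\kappa+k/\mu.\tag{10}$$

*Step 1: $\tau<1/2$.* Otherwise (8) gives $V-1\ge1/y$ wherever $r>0$. For $b>0$, the maximum of $\log(1/y)+1-y-b/y$ over $y>0$ occurs where $b=y+y^2$, and equals $-\log y-2y$. This is negative if $y\ge0.44$. If $y\le0.44$, it is at most $-\log b-0.8b$, since the difference is at most $-0.2y+0.3y^2+y^3/3\le0$. Hence, on all of $[0,1]$,
$$\log(1/y)+1-y\le[-\log b-0.8b]_++b(V-1).$$
Take $b=0.62\,(t/0.4)^{2\beta}$. The positive part vanishes for $t\ge0.4$. For smaller $t$ it is at most $\log(0.62/b)+0.8(0.62-b)$. The left side of (10) is therefore at most
$$0.4\beta\Big(2+\frac1{2\beta+1}\Big)+\beta\,\frac{0.62\cdot2.5^{2\beta}}{(1+\beta)(1+2\beta)}\le1.562\,\beta .$$
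Here the last fraction is log-convex in $\beta$, and is below $0.562$ at $\beta=0.5$ and $\beta=0.753$. The right side of (10) is at least $\beta+0.99\rho>1.564\,\beta$, a contradiction.

*Step 2: if $k<0.01$, then $\sigma\le7k^{3/2}$.* By (7) and (10), $\int y\le\kappa/\mu$. Also $Q(u)\le c$ means that $\int a^2V\le1/\mu$. Thus
$$\int(a^2V+y/\kappa-2a)\le0.$$
Where $r>0$, we have $V\ge\kappa/y+2\sigma$, so the integrand is at least $2\sigma a^2$. Where $r=0$, it is at least $(1-a)^2-k$. Its negative part therefore has integral at most $\frac2{3\beta}k^{3/2}\le\frac43k^{3/2}$.

On $\{a\le0.7\}$ the integrand is at least $2a^2\min(\sigma,0.08)$, and $\int_{a\le0.7}2a^2\ge0.191$. The claim follows. In particular, $k=0$ forces $\sigma=0$ and $r=g(u)$, in which case $\Delta\le0$. Assume from now on that $k>0$.

*Step 3: a pointwise bound.* Put $\nu=k+\frac32\sigma$ and
$$f(V)=\ell+\nu\{\log(1/y)+1-y\}.$$
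This equals $V-1$ on $[1,\lambda^2\kappa]$. For $V\ge\lambda^2\kappa$, use (8) and $\log z\ge1-1/z=\sigma z/V$ to obtain
$$f(V)\le1+\nu+\nu\log\frac V\kappa-\frac{B(z)}V,\qquad B(z)=\lambda\kappa z(2-\lambda\kappa z)+\nu\kappa z^2+2\nu\sigma z.$$
Since $\nu<1$, the function $B(z)$ is concave. Moreover $B(\lambda)-B(1)=\sigma\tau\{k+\sigma(\frac12-\tau)\}\ge0$. So for $z\in[1,\lambda]$,
$$B(z)\ge B\equiv B(1)=1+\nu+\tfrac32k\sigma+2\sigma^2=1+(1-k)\nu+\nu^2-\sigma^2/4.$$
Hence $f$ satisfies the inequality of Lemma 1 with
$$j=\frac\nu B,\qquad q=B\Big(1-\frac{\sigma^2}{4\nu^2}\Big),\qquad B'=\nu(k-\log\kappa)\ge0.$$

*Step 4: the ranges of $j$ and $q$.* We have $\sigma\le0.505$, $\nu\le0.7675$ and $\sigma\le2\nu/3$. Therefore
$$j\le\frac{\nu}{1+0.99\nu+\frac89\nu^2}<0.34,\qquad q\ge\tfrac89B\ge\tfrac89(1+j).$$
If $\sigma\le0.4$, then $q\le B<2$. Otherwise $\sigma/(2\nu)\ge0.327$ and $B\le2.286$, so $q<2.05$.

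If $j\le0.008$, the inequality $j\ge\nu/(1+\nu+\nu^2)$ forces $k\le\nu<0.01$. Step 2 then gives $q\ge1-12.25k\ge1-13j$.

Lemma 1 thus applies. Since $B(1-\gamma)=1+\nu-\nu k$ and $B\alpha\ge1$, it combines with (10) to give
$$\int\ell+c-Q(u)\le\rho(1+\nu-\nu k)+\nu\beta+B'-\nu(\beta+\rho-\log\kappa+k/\mu)=\rho.\qquad\square$$

**Lemma 3.** If $r$ is $1$-stationary for $u$ and $b=\max\{-\Gamma(r),0\}$, then $\Delta(u,r)\le-b^2/10$.

**Proof.** Here $r=(u-\kappa/u)_+$ and $y=\min(1,\kappa/V)$. We omit the argument $u$ from $D$, $D_0$ and $Q$. By (2) and $u\ge1$, we have $0\le D\le\sqrt{D_0}$.

If $\kappa=1$, then $\Delta=-D_0$ and $-\Gamma(r)=D-\int\log(aV)$. Since $|\log(aV)|\le|au-1/u|/\sqrt a$, we get $b\le\{1+(1-\beta)^{-1/2}\}\sqrt{D_0}$. Hence $b^2\le10D_0$.

Now let $\kappa>1$. By (7),
$$-\Gamma(r)\le G-\kappa G'-\kappa\int(1-y)=\kappa\Big(\int y-\frac\kappa\mu\Big)\le\kappa^2D.$$
The function $f(V)=\ell+k\log(1/y)$ equals $V-1$ on $[1,\kappa]$, and equals $1-(1-k^2)/V+k\log(V/\kappa)$ beyond. Apply Lemma 1 with
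$$B=1-k^2,\qquad j=k/B,\qquad q=1-j,\qquad B'=B\gamma+k^2-k\log\kappa\ge0.$$
We have $B\gamma\le k^2/\kappa$ and $B\alpha\ge1+k/2$. Together with (7), the lemma yields
$$\Delta\le\frac{B\gamma-k^2}\mu-(B\alpha-1)(c-Q)\le-\frac k2\,(k^2+c-Q).$$
If $D_0\le2k^2$, then $D\le2k$, and (2) gives $D^2\le2k(2k^2+c-Q)\le-8\Delta$. If $D_0>2k^2$, then $|r-g(u)|\le k$ gives $\Delta\le k^2-D_0\le-D^2/2$. In both cases $b^2\le\kappa^4D^2\le-10\Delta$. □

### 5.4 Proof of Theorem 3.

*Step 1: the limiting problem.* Fix a large integer $m$, and divide $(1/m,1]$ into intervals of length $m^{-2}$. Consider functions $u\ge1$ and $r\ge0$ that are constant on these intervals, with $u=1$ and $r=0$ on $[0,1/m]$.

We add one high-frequency interval, $J=(20,40]$. On it the signal has mean square $v$ and the estimate has root mean square $x$. Define
$$\mathcal S\equiv\{(r,x):\ 0\le x\le1/2,\ \ \Gamma(r)+20(2x-x^2)\le0\}.$$
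Since $\Gamma>-1.2$, every point of $\mathcal S$ has $x\le0.031$.

Suppose that $Q(u)+400v\le c$, and let $(r,x)$ minimize
$$\|u-r\|_2^2+20(\sqrt{1+v}-x)^2\tag{11}$$
over $\mathcal S$. We claim that
$$r\le g(u),\qquad\Delta(u,r)+20x^2\le380\,v.\tag{12}$$

The nonlinear constraint is inactive at $(0,0)$. At any other point, its derivative in the direction of $(0,0)$ is strictly negative. The Karush–Kuhn–Tucker conditions therefore hold with some multiplier $\lambda$. The condition for $x$ is
$$\lambda\ge\frac{\sqrt{1+v}-x}{1-x}\ge1,$$
with equality in the first inequality if $x>0$. So the constraint is active and $r$ is $\lambda$-stationary, which gives $r\le g(u)$. If $x=0$, then $\Gamma(r)=0$, and (12) follows from Lemma 2.

If $x>0$, then $\lambda-1\le v\le1$. Let $r_1$ minimize $H(r)=\|u-r\|_2^2+\Gamma(r)$ over our nonnegative step functions. Then $r_1$ is $1$-stationary, and we let $b$ be its value from Lemma 3. Convexity of $H(r)-\|r\|_2^2/2$ and the two first-order conditions give
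$$\|r-r_1\|_2^2\le\langle\nabla H(r)-\nabla H(r_1),r-r_1\rangle\le3(\lambda-1)\|r-r_1\|_2.$$
Thus $\|r-r_1\|_2\le3v$. Since $\|r_1-g(u)\|_2\le1$, it follows that $\Delta(u,r)\le-b^2/10+15v$. Also $20x\le-\Gamma(r)\le b+9v$, so $20x^2\le b^2/10+9v$. This proves (12).

By (12), every minimizer satisfies $\int a^2r^2\le Q(u)\le c$. We may therefore add the constraint $\int a^2r^2\le c$ to $\mathcal S$ without changing these minimizers. This makes $\mathcal S$ compact.

*Step 2: the sieve.* Redefine $N$ as the smallest multiple of $m^2$ with $cN^{2\beta+1}\ge(1+1/m)^{2\beta}nM$. Each of the intervals $I$ above, including $J$, gives a block $\{i:i/N\in I\}$. Let $\bar S$ be the compact set of sequences $s$ such that:

- $\sum_{i\le N/m}a(i/N)^2s_i^2\le cN$;
- the root mean squares of $s$ on the blocks form a point $(r,x)\in\mathcal S$;
- all remaining coordinates vanish.

On each short interval, $a^2$ varies by a factor of at most $(1+1/m)^{2\beta}$. Since $c\ge1/6$, every $s\in\bar S$ satisfies
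$$N^{-1}\sum_i a(i/N)^2s_i^2\le c+(1+1/m)^{2\beta}c+20\cdot40^{2\beta}(0.031)^2\le33c.$$
Hence $\bar S/\sqrt n\subset6\Psi$ for large $m$ and $n$.

*Step 3: the risk.* Given $\theta$, let $u^2-1$ and $v$ be the block averages of $\theta_i^2$. Let $T=N^{-1}\sum\theta_i^2$, summed over $i>N$ with $i/N\notin J$. The choice of $N$ and the inequality $20^{2\beta+1}\ge400$ ensure that
$$Q(u)+400v+T\le c.$$

The minimization over $\bar S$ separates. The first $N/m$ coordinates are projected onto a convex set that contains the truth, and contribute at most $1/m$ to $E\|s-\theta\|_N^2$. On each block the estimate is a nonnegative multiple of $Y$. Its norms $(r,x)$ minimize (11), with $u$ and $\sqrt{1+v}$ replaced by the root mean squares of $Y$.

Take any sequence of parameters. For fixed $m$, the triple $(u,v,T)$ ranges over a bounded finite-dimensional set, so we may assume that it converges. By the law of large numbers and compactness of $\mathcal S$, the distance from $(r,x)$ to the set of minimizers of the limiting problem (11) tends to zero in probability. At any such minimizer, the limiting loss outside the first $N/m$ coordinates is at most
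$$\int\ell(u,r)+20(v+x^2)+T\le\rho+\Delta(u,r)+20x^2-380v\le\rho,$$
by (12). This part of the loss is bounded uniformly in $n$. Consequently
$$\limsup_n\ \sup_\theta E\|s-\theta\|_N^2\le\rho+1/m.$$

For fixed $n$, replace $\bar S$ by increasingly fine finite subsets. Only finitely many coordinates are involved, and almost every $Y$ has a unique nearest point in $\bar S$. The estimators thus converge almost everywhere. The Gaussian densities have a common integrable envelope, so the risks converge uniformly in $\theta$. Letting $m\to\infty$ slowly with $n$, we obtain finite sets $S_n^0\subset6\Psi$ with maximal risk $(1+o(1))R(n)$ over $\Psi$.

*Step 4: completion to a net.* For large $n$, each $\psi_0\in\Psi$ has a point $s_0\in S_n^0$ with $d(s_0,\psi_0)\le2R(n)$. Put $\varepsilon^2=AR(n)$ for a constant $A\ge16$. Let $S_n^1$ be a maximal $\varepsilon$-separated subset of the points of $6\Psi$ at distance at least $\varepsilon$ from $\Psi$. Then $S_n=S_n^0\cup S_n^1$ is a $2\varepsilon$-net of $6\Psi$.

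The entropy bound for ellipsoids (Kolmogorov and Tikhomirov, 1959) gives $\log|S_n^1|=O(\varepsilon^{-1/\beta})$. This is at most $n\varepsilon^2/64$ if $A$ is large.

The empirical risk of $\psi$ minus that of $\psi_0$ is normal, with mean $d(\psi,\psi_0)$ and variance $4d(\psi,\psi_0)/n$. For each $\psi\in S_n^1$, it is at most $\varepsilon^2/2$ with probability at most $e^{-n\varepsilon^2/32}$. For $s_0$, it exceeds $\varepsilon^2/2$ with at most the same probability. Adding $S_n^1$ therefore changes the estimator with probability at most $2e^{-n\varepsilon^2/64}=o(R(n))$. As $6\Psi$ is bounded, the theorem follows. □

## 6 Asymptotic implications for the cross-validated epsilon-net estimator.

Fix $C\ge6$. Theorems 1–3 show that some sequence of discrete sieves in $C\Psi$ is asymptotically minimax over $\Psi$ if and only if $\beta\le\beta_*$.

Now let $\beta>\beta_*$, which includes every positive integer smoothness. Consider a cross-validated estimator that selects among $K(n)$ nets in $C\Psi$ and refits on the full sample. By Theorem 1, it can be asymptotically minimax only if $K(n)\to\infty$, even though both $\beta$ and $M$ are known. In this range, selection among nets is needed for efficiency on a single known class, quite apart from adaptation.

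Three limitations remain. For nets confined to $\Psi$ itself, our theorems settle $\beta\le1/2$ and $\beta>\beta_*$, but not the interval between. The proof of Theorem 1 gives no useful numerical value for $\delta$. Finally, the nets of Theorems 2 and 3 depend on $\beta$ and $M$, and we have not tried to minimize their cardinality.
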